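# THE DISTANCE FROM SECOND ORDER MONOTONICITY TO SUBMODULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order monotonicity (SOM) is the property of a symmetric convex set that allows the proximal mapping of the $\ell_0$-norm over the set to be found by bisection. Beck and Hallak, who introduced it, likened it to submodularity. This paper measures how far the likeness goes. We call a set submodular if the gain from projecting onto it with a prescribed support is always a submodular function of the support, and we first show that this is strictly stronger than SOM. We then prove that every absolutely symmetric convex body in $\mathbb R^n$ with the SOM property is within a factor $(2+o(1))\sqrt{\ln n/\ln\ln n}$ of a submodular one, and that the constant 2 cannot be replaced by one below 1. Without SOM the optimal factor is $(1+o(1))\ln n/\ln\ln n$, which closes the gap in a theorem of Patton, Russo and Singla on symmetric norms. The two results are the ends of a single trade-off, whose order we determine throughout.

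## 1. Introduction.

Many methods of sparse optimization rely on a law of diminishing returns: a new coordinate is worth less once the support has grown. For the projection of a vector $\mathbf x$ onto a closed convex set $B\subseteq\mathbb R^n$ containing the origin, the worth of a support $T$ is measured by the *gain function*

$$G_{B,\mathbf x}(T)=\tfrac12\|\mathbf x\|_2^2-\min\left\{\tfrac12\|\mathbf u-\mathbf x\|_2^2:\ \mathbf u\in B,\ u_j=0\text{ for all }j\notin T\right\}.\tag{1.1}$$

The work [1] showed that if $B$ is invariant under permutations and sign changes, then a best support of each size consists of the largest entries of $|\mathbf x|$. In [2], Beck and Hallak introduced the *second order monotonicity* (SOM) property, which requires the gain to be concave along this one chain of supports. They used it to compute the proximal mapping of the $\ell_0$-norm over $B$ with $O(\log n)$ projections, and to compare optimality conditions. They verified it set by set for several balls, boxes and simplices, and they described it as resembling submodularity.

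Submodularity proper asks for diminishing returns on all supports, and it is what one needs when sorting no longer identifies the support. For instance, if several vectors must share one support of a given size, then a sum of gain functions has to be maximized. When these are submodular, greedy selection attains a $1-1/e$ fraction of the optimum [7]. It is therefore natural to ask: *how far from submodular can a set with the SOM property be?*

The closest earlier work concerns norms. A symmetric norm $h$ on $\mathbb R^n$ is within a factor $O(\log n)$ of an ordered norm (see [3, 8]), and ordered norms are submodular. Patton, Russo and Singla [8] refined the factor to $2(\log_2\rho+1)$, where $\rho=h(1,\dots,1)/h(1,0,\dots,0)\le n$. They also showed that approximation by submodular norms may require a factor $\Omega(\log n/\log\log n)$. The work [6] studied Orlicz norms as surrogates and showed that they cannot always achieve $(\log n)^{1-\varepsilon}$. For sets with the SOM property we know of no earlier lower bound, and of no upper bound better than the logarithmic one obtainable from [8].

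To state the answer, let $\operatorname{sub}(B)$ be the best factor $D$ for which $B\subseteq C\subseteq DB$ for some symmetric body $C$ all of whose gain functions are submodular. Define $\operatorname{som}(B)$ likewise with $C$ satisfying the SOM property, and write $\kappa(n)=\ln n/\ln\ln n$. We prove that for all large $n$ and every symmetric body $B\subseteq\mathbb R^n$,

$$\operatorname{som}(B)\le\operatorname{sub}(B)\le 9\sqrt{\kappa(n)\operatorname{som}(B)},\tag{1.2}$$

and that the order of the upper bound is optimal over the whole range $1\le\operatorname{som}(B)\le\kappa(n)$. At the two ends we obtain more:

- over bodies with the SOM property, the supremum of $\operatorname{sub}(B)$ lies between $(1-o(1))\sqrt{\kappa(n)}$ and $(2+o(1))\sqrt{\kappa(n)}$;
- over all symmetric bodies, it equals $(1+o(1))\kappa(n)$.

Thus SOM reduces the worst-case distance to submodularity to its square root. The proof also shows that the optimal factor in the theorem of [8] is $(1+o(1))\kappa(\rho)$. We do not determine the leading constant in the SOM case, and we do not study the cost of computing the approximating body.

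**Paper layout.** Section 2 collects the required facts on symmetric bodies and submodular functions. Section 3 introduces submodular bodies and shows that they form a proper subclass of the bodies with the SOM property. In Section 4 we construct the approximating body, whose support function is the sum of an ordered norm and an Orlicz norm, and derive the upper bounds. Section 5 contains the matching lower bounds. One technical proof is deferred to the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $[t]_+=\max\{t,0\}$. Inequalities between vectors, $|\mathbf x|$, $[\mathbf x]_+$, the minimum $\mathbf x\wedge\mathbf y$ and the maximum $\mathbf x\vee\mathbf y$ are componentwise. For $T\subseteq[n]$, $\mathbf e_T$ is the indicator vector of $T$, and $\mathbf x_T\in\mathbb R^n$ agrees with $\mathbf x$ on $T$ and vanishes elsewhere. The cone $\mathbb R^n_\downarrow$ consists of the vectors with $y_1\ge\dots\ge y_n\ge0$, and $\mathbf y^\downarrow\in\mathbb R^n_\downarrow$ is the rearrangement of $|\mathbf y|$. The support function of $B$ is $h_B(\mathbf y)=\max_{\mathbf u\in B}\langle\mathbf u,\mathbf y\rangle$, and $P_B$ is the orthogonal projection onto $B$. A function is *sublinear* if it is convex and positively homogeneous.

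## 2. Mathematical Preliminaries.

### 2.1. Symmetric Bodies and Gain Functions.

**Definition 2.1 (symmetric bodies).** *A **symmetric body** is a nonempty compact convex set $B\subseteq\mathbb R^n$, other than $\{\mathbf 0\}$, that is invariant under permutations and sign changes of the coordinates. A norm with the same invariance is a **symmetric norm**.*

The symmetric norms are exactly the support functions of symmetric bodies, and $B\subseteq C\subseteq DB$ is equivalent to $h_B\le h_C\le Dh_B$. We use three standard facts. If $\mathbf u\in B$ and $|\mathbf v|\le|\mathbf u|$, then $\mathbf v\in B$. If $|\mathbf y|\le|\mathbf y'|$, then $h_B(\mathbf y)\le h_B(\mathbf y')$. By the rearrangement inequality,

$$h_B(\mathbf y)=\max\{\langle\mathbf v,\mathbf y^\downarrow\rangle:\mathbf v\in B\cap\mathbb R^n_\downarrow\}.\tag{2.1}$$

**Remark 2.2.** Since $G_{B\cap\mathbb R^n_+,\mathbf x}=G_{B,[\mathbf x]_+}$, our results also apply to the nonnegative parts of symmetric bodies, such as $[0,1]^n$ and the full simplex. Other nonnegative symmetric sets, such as the unit simplex, are not considered.

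The next lemma links the gain functions to the support function.

**Lemma 2.3 (properties of the gain).** *Let $B,C$ be symmetric bodies, $\mathbf x\in\mathbb R^n$ and $T\subseteq[n]$. Then*

*(a) $G_{B,\mathbf x}(T)=\min_{\mathbf y\in\mathbb R^n_+}\{h_B(\mathbf y)+\frac12\||\mathbf x|_T-\mathbf y\|_2^2\}$;*

*(b) $t^{-1}G_{B,t\mathbf x}(T)\to h_B(\mathbf x_T)$ as $t\to\infty$;*

*(c) if $B\subseteq C\subseteq DB$, then $G_{B,\mathbf x}\le G_{C,\mathbf x}\le DG_{B,\mathbf x}$.*

*Proof.* Put $\mathbf a=|\mathbf x|_T$. Changing signs and zeroing coordinates preserve membership in $B$, so

$$G_{B,\mathbf x}(T)=\max_{\mathbf u\in B}\{\langle\mathbf a,\mathbf u\rangle-\tfrac12\|\mathbf u\|_2^2\}.\tag{2.2}$$

(a) For any $\mathbf u\in B$ and $\mathbf y\in\mathbb R^n$,

$$\langle\mathbf a,\mathbf u\rangle-\tfrac12\|\mathbf u\|_2^2\le h_B(\mathbf y)+\langle\mathbf a-\mathbf y,\mathbf u\rangle-\tfrac12\|\mathbf u\|_2^2\le h_B(\mathbf y)+\tfrac12\|\mathbf a-\mathbf y\|_2^2.$$

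Equality holds for $\mathbf u=P_B(\mathbf a)$ and $\mathbf y=\mathbf a-\mathbf u$. Since $\mathbf a\ge\mathbf 0$, replacing $\mathbf y$ by $|\mathbf y|$ does not increase the right-hand side.

(b) By (2.2), $t^{-1}G_{B,t\mathbf x}(T)=\max_{\mathbf u\in B}\{\langle\mathbf a,\mathbf u\rangle-\|\mathbf u\|_2^2/(2t)\}$, and $B$ is bounded.

(c) The first inequality is clear. For the second, $D\ge1$, so the objective in (2.2) at $D\mathbf u$ is at most $D$ times its value at $\mathbf u$. □

### 2.2. Submodular Functions.

A set function $F$ is *submodular* if $F(S\cap T)+F(S\cup T)\le F(S)+F(T)$ for all $S,T$. A function $\phi:\mathbb R^d_+\to\mathbb R$ is *submodular* if $\phi(\mathbf a\wedge\mathbf b)+\phi(\mathbf a\vee\mathbf b)\le\phi(\mathbf a)+\phi(\mathbf b)$ for all $\mathbf a,\mathbf b$. Following [8], we call a norm or seminorm submodular if its restriction to $\mathbb R^n_+$ is. The following two facts are classical; see [9] for the first.

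**Lemma 2.4.** *(a) If $H:\mathbb R^d_+\times\mathbb R^k_+\to\mathbb R_+$ is submodular, then so is $\phi(\mathbf a)=\inf_{\mathbf y\ge\mathbf 0}H(\mathbf a,\mathbf y)$.*

*(b) Every sublinear function $\psi:\mathbb R^2_+\to\mathbb R$ is submodular.*

*Proof.* (a) For any $\mathbf y,\mathbf y'\ge\mathbf 0$,

$$\phi(\mathbf a\wedge\mathbf b)+\phi(\mathbf a\vee\mathbf b)\le H(\mathbf a\wedge\mathbf b,\mathbf y\wedge\mathbf y')+H(\mathbf a\vee\mathbf b,\mathbf y\vee\mathbf y')\le H(\mathbf a,\mathbf y)+H(\mathbf b,\mathbf y').$$

(b) It suffices to consider $\mathbf a=(t',\theta)$ and $\mathbf b=(t,\theta')$ with $t<t'$ and $\theta<\theta'$. The numbers

$$\alpha=\frac{t(\theta'-\theta)}{t'\theta'-t\theta},\qquad\beta=\frac{\theta(t'-t)}{t'\theta'-t\theta}$$

lie in $[0,1]$ and satisfy $\mathbf a\wedge\mathbf b=\alpha\mathbf a+\beta\mathbf b$ and $\mathbf a\vee\mathbf b=(1-\alpha)\mathbf a+(1-\beta)\mathbf b$. Apply sublinearity to both identities and add. □

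**Corollary 2.5 (Orlicz and ordered norms).** *Let $K>0$ and $\mathbf w\in\mathbb R^n_\downarrow$, and let $\psi:\mathbb R^2_+\to\mathbb R_+$ be sublinear and nondecreasing in its first argument. Then*

$$\mathbf y\mapsto\inf_{\theta\ge0}\Big\{K\theta+\sum_{j=1}^n\psi(|y_j|,\theta)\Big\}\qquad\text{and}\qquad\mathbf y\mapsto\langle\mathbf w,\mathbf y^\downarrow\rangle$$

*are submodular seminorms that are invariant under permutations and sign changes.*

*Proof.* The expression in braces is sublinear in $(\mathbf y,\theta)$, and it is submodular on $\mathbb R^{n+1}_+$ by Lemma 2.4(b). Both properties pass to the infimum. For $K=k\in[n]$ and $\psi(t,\theta)=[t-\theta]_+$, the infimum equals $y_1^\downarrow+\dots+y_k^\downarrow$. The second function is a nonnegative combination of these sums. □

The first expression is Amemiya's formula for an Orlicz norm; see [5].

### 2.3. Review of Results on Sparse Projections.

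A permutation $\sigma$ *sorts* $\mathbf x$ if $|x_{\sigma(1)}|\ge\dots\ge|x_{\sigma(n)}|$. We write $S_i^\sigma=\{\sigma(1),\dots,\sigma(i)\}$ and $S_0^\sigma=\emptyset$. In terms of (1.1), the result and the definition that we need from [1, 2] read as follows.

**Theorem 2.6 ([1, Theorem 4.4]).** *If $B$ is a symmetric body and $\sigma$ sorts $\mathbf x$, then $G_{B,\mathbf x}(T)\le G_{B,\mathbf x}(S^\sigma_{|T|})$ for all $T\subseteq[n]$.*

**Definition 2.7 (SOM [2]).** *A symmetric body $B$ has the **SOM property** if the sequence $\{G_{B,\mathbf x}(S_i^\sigma)\}_{i=0}^n$ is concave for every $\mathbf x\in\mathbb R^n$ and every $\sigma$ that sorts $\mathbf x$.*

## 3. Submodular Bodies.

### 3.1. Definition and Basic Properties.

**Definition 3.1 (submodular bodies).** *A symmetric body $B$ is **submodular** if $G_{B,\mathbf x}$ is a submodular set function for every $\mathbf x\in\mathbb R^n$.*

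**Theorem 3.2 (submodularity ⇒ SOM).** *Every submodular body has the SOM property.*

*Proof.* Write $G=G_{B,\mathbf x}$. Submodularity and Theorem 2.6 give

$$G(S^\sigma_i)+G(S^\sigma_{i+2})\le G(S^\sigma_{i+1})+G(S^\sigma_i\cup\{\sigma(i+2)\})\le2G(S^\sigma_{i+1}).\qquad\square$$

Submodular bodies can be recognized without computing any projection.

**Theorem 3.3 (submodular norm ⇒ submodular body).** *If $B$ is a symmetric body and $h_B$ is submodular, then $B$ is submodular.*

*Proof.* The function $h_B(\mathbf y)+\frac12\sum_j(a_j-y_j)^2$ is submodular in $(\mathbf a,\mathbf y)$, because each summand is. By Lemma 2.4(a), its minimum $\phi(\mathbf a)$ over $\mathbf y\ge\mathbf 0$ is submodular. By Lemma 2.3(a), $G_{B,\mathbf x}(T)=\phi(|\mathbf x|_T)$, and the map $T\mapsto|\mathbf x|_T$ turns intersections and unions into $\wedge$ and $\vee$. □

All $\ell_p$-norms are submodular [8, Observation 2.1], and hence so are all $\ell_p$-balls, $1\le p\le\infty$. In particular, the balls treated in [2] do not distinguish between the two properties.

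### 3.2. Separable Constraints.

The following supply of bodies with the SOM property does distinguish between them.

**Theorem 3.4 (separable constraints ⇒ SOM).** *For $l\in[L]$, let $\beta_l>0$ and let $\Psi_l:\mathbb R_+\to\mathbb R_+$ be a nonzero convex function with $\Psi_l(0)=0$. Then*

$$B=\Big\{\mathbf u\in\mathbb R^n:\sum_{j=1}^n\Psi_l(|u_j|)\le\beta_l\text{ for all }l\in[L]\Big\}$$

*is a symmetric body with the SOM property.*

*Proof.* Each $\Psi_l$ is continuous, nondecreasing and unbounded, so $B$ is a symmetric body. The origin is a Slater point, and Lagrangian duality gives

$$G_{B,\mathbf x}(S^\sigma_i)=\inf_{\boldsymbol\mu\ge\mathbf 0}\Big\{\sum_l\mu_l\beta_l+\sum_{j=1}^i\omega_{\boldsymbol\mu}(|x_{\sigma(j)}|)\Big\},$$

where $\omega_{\boldsymbol\mu}(t)=\max_{u\ge0}\{tu-\frac12u^2-\sum_l\mu_l\Psi_l(u)\}$. The function $\omega_{\boldsymbol\mu}$ is nondecreasing, so when $\sigma$ sorts $\mathbf x$, the expression in braces is concave in $i$. An infimum of concave sequences is concave. □

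**Example 3.5 (SOM ⇏ submodularity).** The body

$$B=\Big\{\mathbf u\in\mathbb R^3:\ \sum_ju_j^2\le9,\ \ \sum_j[|u_j|-1]_+\le2\Big\}$$

has the SOM property. Let $\mathbf x=(12,12,5)^T$ and $H(T)=h_B(\mathbf x_T)$. The points $(3,0,0)^T$ and $(2,2,1)^T$ of $B$ show that $H(\{1\})+H(\{1,2,3\})\ge36+53=89$. Every $\mathbf u\in B$ satisfies $u_1+u_2\le4$ and $\|\mathbf u\|_2\le3$, so $H(\{1,2\})+H(\{1,3\})\le48+39=87$. Thus $H$ is not submodular, and by Lemma 2.3(b) neither is $B$.

### 3.3. Distances.

**Definition 3.6 (distances to SOM and to submodularity).** *Let $B$ be a symmetric body.*

*(a) $\operatorname{sub}(B)$ is the infimum of all $D$ such that $B\subseteq C\subseteq DB$ for some submodular body $C$.*

*(b) $\operatorname{som}(B)$ is the corresponding infimum over symmetric bodies $C$ with the SOM property.*

*(c) $\operatorname{gap}(B)$ is the infimum of all $M$ such that for every $\mathbf x$ there is a submodular set function $F$ with $G_{B,\mathbf x}\le F\le MG_{B,\mathbf x}$.*

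The three quantities are unchanged when $B$ is scaled, because $G_{\alpha B,\alpha\mathbf x}=\alpha^2G_{B,\mathbf x}$. By Theorem 3.2 and Lemma 2.3(c),

$$\operatorname{som}(B)\le\operatorname{sub}(B),\qquad\operatorname{gap}(B)\le\operatorname{sub}(B).\tag{3.1}$$

We will bound $\operatorname{sub}$ from above and $\operatorname{gap}$ from below. Hence the upper bounds use a single body for all $\mathbf x$, while the lower bounds hold against arbitrary submodular set functions chosen separately for each $\mathbf x$.

## 4. Submodular Approximations.

### 4.1. Preliminaries.

Throughout this section $B\subseteq\mathbb R^n$ is a symmetric body, and $h=h_B$ is scaled so that $h(\mathbf e_{[1]})=1$. We set $\varphi_0=0$ and

$$\varphi_k=h(\mathbf e_{[k]}),\qquad s_k=\varphi_k/k\quad(k\in[n]),\qquad\rho=\varphi_n.$$

Thus $1=\varphi_1\le\dots\le\varphi_n=\rho\le n$.

**Lemma 4.1.** *Let $k\in[n]$.*

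*(a) If $\mathbf v\in B\cap\mathbb R^n_\downarrow$, then $v_1+\dots+v_k\le\varphi_k$ and $v_k\le s_k$.*

*(b) If $\mathbf y\in\mathbb R^n_\downarrow$, then $\varphi_ky_k\le s_k(y_1+\dots+y_k)\le h(\mathbf y)$.*

*(c) If $k<n$, then $s_k/2\le s_{k+1}\le s_k$.*

*Proof.* Part (a) and the first inequality in (b) are immediate. Averaging $\mathbf y_{[k]}$ over the permutations of $[k]$ gives $k^{-1}(y_1+\dots+y_k)\mathbf e_{[k]}$. The norm of this vector is at most $h(\mathbf y)$, which proves (b). Applying (b) with the index $k+1$ and $\mathbf y=\mathbf e_{[k]}$ gives $s_{k+1}\le s_k$. Finally, $s_{k+1}\ge\varphi_k/(k+1)\ge s_k/2$. □

### 4.2. The Approximating Norm.

We cut each sorted vector along a fixed *envelope* $\mathbf z\in\mathbb R^n_\downarrow$. The part below the envelope will be controlled by an ordered norm, and the part above it by an Orlicz norm. The costs of the two parts are measured by

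$$\Lambda(\mathbf z)=\sum_{k=1}^n(\varphi_k-\varphi_{k-1})z_k,\qquad E(\mathbf z)=\sup\Big\{\sum_{j=1}^n\psi_{\mathbf z}(y_j):\mathbf y\in\mathbb R^n_\downarrow,\ h(\mathbf y)\le1\Big\},$$

where

$$\psi_{\mathbf z}(t)=\max_{k\in[n]}s_k[t-z_k]_+.$$

The next lemma handles the lower part. Its proof adapts the argument by which Cheng, Jiang, Munagala and Wang [4] obtain stable lotteries in committee selection: after applying the minimax theorem, one answers the opponent with the opponent's own distribution.

**Lemma 4.2 (linearization below an envelope).** *For any $\mathbf z\in\mathbb R^n_\downarrow$ and $K>0$ there exists $\mathbf w\in B\cap\mathbb R^n_\downarrow$ such that*

$$h(\mathbf y)\le K\langle\mathbf w,\mathbf y\rangle+\frac{\Lambda(\mathbf z)}{2K}\qquad\text{for all }\mathbf y\in\mathbb R^n_\downarrow\text{ with }\mathbf y\le\mathbf z.\tag{4.1}$$

*Proof.* Since $h$ is convex, it suffices to satisfy (4.1) at the vertices $\mathbf y^1,\dots,\mathbf y^L$ of the polytope $\{\mathbf y\in\mathbb R^n_\downarrow:\mathbf y\le\mathbf z\}$. By (2.1), choose $\mathbf v^a\in B\cap\mathbb R^n_\downarrow$ with $\langle\mathbf v^a,\mathbf y^a\rangle=h(\mathbf y^a)$. By the minimax theorem, it is enough to find, for each probability vector $\boldsymbol\mu\in\mathbb R^L$, a point $\mathbf w$ of the compact convex set $B\cap\mathbb R^n_\downarrow$ with

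$$\sum_a\mu_a\big(\langle\mathbf v^a,\mathbf y^a\rangle-K\langle\mathbf w,\mathbf y^a\rangle\big)\le\frac{\Lambda(\mathbf z)}{2K}.\tag{4.2}$$

We show that $\mathbf w=\sum_b\mu_b\mathbf v^b$ is such a point.

For $c\in(0,\rho]$, let $\tau(c)$ be the least $k$ with $\varphi_k\ge c$. Let $\tau_a(c)$ be the least $k$ with $v^a_1+\dots+v^a_k\ge c$, or $n+1$ if there is none. By Lemma 4.1(a), $\tau_a(c)\ge\tau(c)$. With the convention $y_{n+1}=0$, we have for every $\mathbf y$

$$\langle\mathbf v^a,\mathbf y\rangle=\int_0^\rho y_{\tau_a(c)}\,dc,\qquad\Lambda(\mathbf z)=\int_0^\rho z_{\tau(c)}\,dc.$$

The left-hand side of (4.2) is therefore the integral over $(0,\rho]$ of

$$I(c)=\sum_a\mu_a\Big(y^a_{\tau_a(c)}-K\sum_b\mu_by^a_{\tau_b(c)}\Big).$$

Fix $c$, relabel so that $\tau_1(c)\le\dots\le\tau_L(c)$, and put $p_a=\mu_1+\dots+\mu_a$. Since $\mathbf y^a\in\mathbb R^n_\downarrow$, the inner sum is at least $p_ay^a_{\tau_a(c)}$. Also $0\le y^a_{\tau_a(c)}\le z_{\tau(c)}$. Hence

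$$I(c)\le z_{\tau(c)}\sum_a\mu_a[1-Kp_a]_+\le z_{\tau(c)}\int_0^\infty[1-Kp]_+\,dp=\frac{z_{\tau(c)}}{2K},$$

where the second inequality holds because $[1-Kp]_+$ is nonincreasing in $p$. Integrating over $c$ yields (4.2). □

**Theorem 4.3 (envelope bound).** *For any nonzero $\mathbf z\in\mathbb R^n_\downarrow$ there is a symmetric submodular norm $N$ with*

$$h\le N\le\Big(E(\mathbf z)+\sqrt{2\Lambda(\mathbf z)}\Big)h.$$

*Consequently, $\operatorname{sub}(B)\le E(\mathbf z)+\sqrt{2\Lambda(\mathbf z)}$.*

*Proof.* Let $K=\sqrt{\Lambda(\mathbf z)/2}>0$, so that $\Lambda(\mathbf z)/(2K)=K$. Take $\mathbf w$ from Lemma 4.2 and define

$$N(\mathbf y)=K\langle\mathbf w,\mathbf y^\downarrow\rangle+\inf_{\theta\ge0}\Big\{K\theta+\sum_{j=1}^n\psi_{\theta\mathbf z}(|y_j|)\Big\}.\tag{4.3}$$

The function $(t,\theta)\mapsto\psi_{\theta\mathbf z}(t)$ is sublinear and nondecreasing in $t$. By Corollary 2.5, $N$ is a submodular seminorm that is invariant under permutations and sign changes. It suffices to compare $N$ with $h$ at $\mathbf y\in\mathbb R^n_\downarrow$.

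If $h(\mathbf y)=1$, then $\langle\mathbf w,\mathbf y\rangle\le1$, and the choice $\theta=1$ gives $N(\mathbf y)\le2K+E(\mathbf z)$. This is the upper bound.

For the lower bound, let $\theta\ge0$ and $\mathbf y'=\mathbf y\wedge\theta\mathbf z\in\mathbb R^n_\downarrow$. We have

$$h(\mathbf y')\le K\langle\mathbf w,\mathbf y'\rangle+K\theta\le K\langle\mathbf w,\mathbf y\rangle+K\theta.$$

Indeed, this is trivial for $\theta=0$, and otherwise it follows from (4.1) applied to $\mathbf y'/\theta$. Choose $\mathbf v\in B\cap\mathbb R^n_\downarrow$ with $h(\mathbf y)=\langle\mathbf v,\mathbf y\rangle$. Since $v_j\le s_j$,

$$h(\mathbf y)=\langle\mathbf v,\mathbf y'\rangle+\sum_jv_j[y_j-\theta z_j]_+\le K\langle\mathbf w,\mathbf y\rangle+K\theta+\sum_j\psi_{\theta\mathbf z}(y_j).$$

Taking the infimum over $\theta$ gives $h\le N$. In particular, $N$ is a norm. It is thus the support function of a symmetric body, which is submodular by Theorem 3.3. □

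### 4.3. Upper Bounds.

All our envelopes will be compared with the basic one, $z_k=\theta/\varphi_k$. For this envelope, $\psi_{\mathbf z}$ is

$$\chi_\theta(t)=\max_{k\in[n]}s_k\Big[t-\frac\theta{\varphi_k}\Big]_+=\max_{k\in[n]}\frac{[\varphi_kt-\theta]_+}{k}.$$

The SOM property enters the upper bounds only through part (b) of the next lemma. The device of repeating one entry, used in its proof, appears in [8, Lemma 2.7] in the proof of a lower bound.

**Lemma 4.4 (cost above the basic envelope).** *Let $\mathbf y\in\mathbb R^n_\downarrow$ satisfy $h(\mathbf y)\le1$. Then*

*(a) $\sum_j\chi_\theta(y_j)\le\ln\rho/\ln\theta$ for any $\theta>1$;*

*(b) $\sum_j\chi_D(y_j)\le D$ for $D=\operatorname{som}(B)$.*

*Proof.* (a) Partition $[n]$ into the sets $I_l=\{j:\theta^l\le\varphi_j<\theta^{l+1}\}$, $l=0,1,\dots$. Consider a nonempty $I_l$ and let $b=\max I_l$. Suppose that $j\in I_l$ and $\varphi_ky_j>\theta$. Lemma 4.1(b) gives $y_j\le1/\varphi_j$, so $\varphi_k>\theta\varphi_j\ge\theta^{l+1}$. This forces $k>b$ and $\theta^{l+1}<\rho$.

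It follows that $\chi_\theta(y_j)\le s_by_j$ for all $j\in I_l$. By Lemma 4.1(b), $I_l$ contributes at most 1 to the sum. It contributes nothing unless $l+1<\ln\rho/\ln\theta$, and this proves (a).

(b) By continuity in $D$, it suffices to prove the inequality for every $D$ such that $B\subseteq C\subseteq DB$ for a body $C$ with the SOM property. By Lemma 2.3(b), the sequence $\{h_C(\mathbf x_{[i]})\}_{i=0}^n$ is concave for every $\mathbf x\in\mathbb R^n_\downarrow$.

Put $\delta_j=h_C(\mathbf y_{[j]})-h_C(\mathbf y_{[j-1]})\ge0$. Given $j,k\in[n]$, take

$$\mathbf x=(y_1,\dots,y_{j-1},y_j,y_j,\dots,y_j)^T,\qquad i=\min\{j-1+k,n\}.$$

Then $1\le i-j+1\le k$ and $i\ge k$, so $\mathbf x_{[i]}\ge y_j\mathbf e_{[k]}$. Concavity and $h\le h_C\le Dh$ yield

$$k\delta_j\ge h_C(\mathbf x_{[i]})-h_C(\mathbf y_{[j-1]})\ge\varphi_ky_j-D.$$

Thus $\chi_D(y_j)\le\delta_j$, and $\sum_j\delta_j=h_C(\mathbf y)\le D$. □

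We begin with the bound that holds without any assumption on $B$.

**Theorem 4.5 (arbitrary symmetric bodies).** *For any $\theta>1$,*

$$\operatorname{sub}(B)\le\frac{\ln\rho}{\ln\theta}+\sqrt{2\theta(1+\ln\rho)},\tag{4.4}$$

*and $h$ is within the same factor of a symmetric submodular norm. For a suitable $\theta$ this factor is $(1+o(1))\kappa(\rho)$ as $\rho\to\infty$. Moreover, $\operatorname{sub}(B)\le(1+o(1))\kappa(n)$ as $n\to\infty$, uniformly in $B$.*

*Proof.* For $z_k=\theta/\varphi_k$,

$$\Lambda(\mathbf z)=\theta\sum_{k=1}^n\frac{\varphi_k-\varphi_{k-1}}{\varphi_k}\le\theta(1+\ln\rho).\tag{4.5}$$

Now (4.4) follows from Theorem 4.3 and Lemma 4.4(a). For large $\rho$ take $\theta=\ln\rho/(\ln\ln\rho)^4$. The first term of (4.4) is then $(1+o(1))\kappa(\rho)$ and the second is $o(\kappa(\rho))$. For the last claim, first replace $\rho$ by its upper bound $n$ in (4.4). □

Under the SOM property, the basic envelope gives a bound of order $\sqrt{\ln n}$. Dilating the envelope saves a further factor of order $\sqrt{\ln\ln n}$.

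**Theorem 4.6 (bodies close to SOM).** *Let $D=\operatorname{som}(B)$. Then*

*(a) $\operatorname{sub}(B)\le D+\sqrt{2D(1+\ln\rho)}$;*

*(b) $\operatorname{sub}(B)\le QD+\sqrt{2D(1+\ln n/\ln Q)}$ for any integer $Q\ge2$.*

*In particular, if $B$ has the SOM property, then $\operatorname{sub}(B)\le(2+o(1))\sqrt{\kappa(n)}$, uniformly in $B$.*

*Proof.* (a) Apply Theorem 4.3 with $z_k=D/\varphi_k$, using (4.5) and Lemma 4.4(b).

(b) Put $k'=\min\{Qk,n\}$ and $z_k=D/\varphi_{k'}$. Since $s_k\le\varphi_{k'}/k\le Qs_{k'}$, we have $\psi_{\mathbf z}\le Q\chi_D$. Lemma 4.4(b) then gives $E(\mathbf z)\le QD$.

Split $[n]$ into the ranges $Q^l\le k<Q^{l+1}$, of which there are at most $1+\ln n/\ln Q$. If $b\in[n]$ is the last index of a range, then $k'\ge b$ for all $k$ in that range. The range therefore contributes at most $\varphi_b\cdot D/\varphi_b=D$ to $\Lambda(\mathbf z)$, and Theorem 4.3 proves (b).

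For the last claim take $D=1$ and $Q=\lceil\sqrt{\ln n}/\ln\ln n\rceil$. Then $Q=o(\sqrt{\kappa(n)})$ and $\ln n/\ln Q=(2+o(1))\kappa(n)$. □

When $\operatorname{som}(B)$ is close to $\kappa(n)$, both parts of Lemma 4.4 have to be used in the same envelope. This is done in Appendix A, and it gives the following result.

**Theorem 4.7 (geometric mean bound).** *There is an absolute constant $n_0$ such that every symmetric body $B\subseteq\mathbb R^n$ with $n\ge n_0$ satisfies $\operatorname{sub}(B)\le9\sqrt{\kappa(n)\operatorname{som}(B)}$.*

## 5. Tightness of the Bounds.

Without symmetry, the standard obstruction to submodular approximation is the maximum, over disjoint groups of coordinates, of the sum within a group. Every group has a large value, while a set with one coordinate from each group has value 1; see [8, Lemma 2.9]. We reproduce this obstruction in a symmetric body by replacing coordinates with blocks of very different sizes. We then show that it survives the passage to a larger body defined by separable constraints.

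### 5.1. The Construction.

Fix integers $D\ge1$ and $q\ge2$, and a partition of $[m]$ into nonempty intervals $\Gamma_1,\dots,\Gamma_r$. Let $A=Dq$, and let $Q$ and $n$ be integers with

$$Q\ge Aq,\qquad n\ge Q^{m+1}.\tag{5.1}$$

Choose disjoint *blocks* $J_{i,d}\subseteq[n]$, for $i\in[m]$ and $d\in[D]$, with $|J_{i,d}|=Q^i$. This is possible because their total size is at most $2DQ^m\le n$. Put

$$J_i=\bigcup_{d\in[D]}J_{i,d},\qquad U_b=\bigcup_{i\in\Gamma_b}J_i,\qquad\mathbf x=\sum_{i=1}^mA^{-i}\mathbf e_{J_i},\qquad\mathbf v^b=\sum_{k\in\Gamma_b}(A/Q)^k\mathbf e_{J_k}.$$

Let $B_0$ be the convex hull of all signed permutations of $\mathbf v^1,\dots,\mathbf v^r$. Then

$$h_{B_0}(\mathbf x_{U_b})\ge\langle\mathbf v^b,\mathbf x_{U_b}\rangle=D|\Gamma_b|.\tag{5.2}$$

A *transversal* is a set $R\subseteq[m]$ with exactly one element in each $\Gamma_b$. A *transversal support* is a set $T=\bigcup_{i\in R}J_{i,d_i}$, where $R$ is a transversal and $d_i\in[D]$.

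Exactly one pair $(i,k)\in R\times\Gamma_b$ has $i=k$. For $l\ge1$, at most $2+2l\le4l$ pairs have $|i-k|=l$: at most two with $i\in\Gamma_b$, and at most $l$ with $i$ on either side of $\Gamma_b$. Hence

$$\sum_{i\in R}\sum_{k\in\Gamma_b}q^{-|i-k|}\le1+4\sum_{l\ge1}lq^{-l}=1+\frac{4q}{(q-1)^2}\equiv\beta_q.\tag{5.3}$$

**Lemma 5.1 (transversal supports have small value).**

*(a) $h_{B_0}(\mathbf x_T)\le\beta_q$ for every transversal support $T$.*

*(b) If $Q\ge Aqr$, then there is a symmetric body $B_1\supseteq B_0$ such that $\operatorname{som}(B_1)\le D$ and $h_{B_1}(\mathbf x_T)\le\beta_q+1/q$ for every transversal support $T$. If $D=1$, then $B_1$ has the SOM property.*

*Proof.* (a) Let $T=\bigcup_{i\in R}J_{i,d_i}$, and consider a signed permutation of $\mathbf v^b$. For $k\in\Gamma_b$ and $i\in R$, it moves at most $\min\{Q^i,DQ^k\}$ entries from $J_k$ into $J_{i,d_i}$. Their contribution to the inner product with $\mathbf x_T$ is at most

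$$A^{-i}(A/Q)^k\min\{Q^i,DQ^k\}\le\begin{cases}(A/Q)^{k-i},&k\ge i,\\ DA^{-(i-k)},&k<i.\end{cases}$$

In both cases this is at most $q^{-|i-k|}$, and (5.3) applies.

(b) For each transversal $R$ define

$$\Psi_R(t)=\max_{i\in R}\Big[A^{-i}t-\frac{1}{qrQ^i}\Big]_+,$$

and let $C$ be the set of all $\mathbf u$ such that $\sum_j\Psi_R(|u_j|)\le\beta_q$ for every transversal $R$. By Theorem 3.4, $C$ and $DC$ are symmetric bodies with the SOM property.

We first show that $B_0\subseteq DC$. The vector $\mathbf u^{b,d}=\sum_{k\in\Gamma_b}(A/Q)^k\mathbf e_{J_{k,d}}$ satisfies

$$\sum_j\Psi_R(u_j^{b,d})\le\sum_{k\in\Gamma_b}\sum_{i\in R}\Big[A^{k-i}-\frac{Q^{k-i}}{qr}\Big]_+.$$

The terms with $k>i$ vanish because $Q/A\ge qr$. The others are at most $q^{-|i-k|}$. By (5.3), $\mathbf u^{b,d}\in C$, and therefore $\mathbf v^b=\sum_d\mathbf u^{b,d}\in DC$.

Next let $T=\bigcup_{i\in R}J_{i,d_i}$ and $\mathbf u\in C$. For $j\in J_{i,d_i}$ we have $x_j|u_j|\le\Psi_R(|u_j|)+1/(qrQ^i)$. Summing over the $r$ blocks of $T$ gives $h_C(\mathbf x_T)\le\beta_q+1/q$.

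Now set $B_1=\operatorname{conv}(B_0\cup C)$. Its support function is $\max\{h_{B_0},h_C\}$, which satisfies the required bound. Moreover $B_1\subseteq DC\subseteq DB_1$, so $\operatorname{som}(B_1)\le D$. If $D=1$, then $B_1=C$. □

A submodular function cannot be small on all transversal supports. To quantify this, define

$$a_0=0,\qquad a_b=1+\Big(1-\frac1{D|\Gamma_b|}\Big)a_{b-1}\quad(b\in[r]).\tag{5.4}$$

**Lemma 5.2 (greedy transversal).** *Let $B\supseteq B_0$ be a symmetric body with $h_B(\mathbf x_T)\le\gamma$ for all transversal supports $T$. If a submodular set function $F$ satisfies*

$$h_B(\mathbf x_U)\le F(U)\le Mh_B(\mathbf x_U)\qquad\text{for all }U\subseteq[n],\tag{5.5}$$

*then $M\ge a_r/\gamma$. Moreover, $\operatorname{gap}(B)\ge a_r/\gamma$.*

*Proof.* Starting from $T_0=\emptyset$, we construct sets $T_b$ with $F(T_b)\ge a_b$ by adding one block of $U_b$ to $T_{b-1}$. The set $U_b$ consists of $D|\Gamma_b|$ blocks. Summing over these blocks $J$, and using submodularity and then (5.2), we get

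$$\sum_J\big(F(T_{b-1}\cup J)-F(T_{b-1})\big)\ge F(T_{b-1}\cup U_b)-F(T_{b-1})\ge D|\Gamma_b|-F(T_{b-1}).$$

Adding the best block thus gives

$$F(T_b)\ge1+\Big(1-\frac1{D|\Gamma_b|}\Big)F(T_{b-1})\ge a_b.$$

The set $T_r$ is a transversal support, so $a_r\le F(T_r)\le M\gamma$.

Now let $M>\operatorname{gap}(B)$. For each $t>0$ there is a submodular $F_t$ with $G_{B,t\mathbf x}\le F_t\le MG_{B,t\mathbf x}$. By Lemma 2.3(b), the functions $F_t/t$ have a limit point as $t\to\infty$. This limit is submodular and satisfies (5.5), so $M\ge a_r/\gamma$. □

### 5.2. Lower Bounds.

It remains to choose the parameters.

**Theorem 5.3 (lower bounds).** *As $n\to\infty$, the space $\mathbb R^n$ contains*

*(a) a symmetric body with $\operatorname{gap}(B)\ge(1-o(1))\kappa(n)$;*

*(b) a symmetric body with the SOM property and $\operatorname{gap}(B)\ge(1-o(1))\sqrt{\kappa(n)}$.*

*In addition, for all large $n$ and every real $\Delta\in[1,\kappa(n)]$, it contains*

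*(c) a symmetric body with $\operatorname{som}(B)\le\Delta$ and $\operatorname{gap}(B)\ge\frac1{215}\sqrt{\Delta\kappa(n)}$.*

*Proof.* Write $\kappa=\kappa(n)$, and note that $\ln\kappa=(1-o(1))\ln\ln n$.

(a) Fix $q$. Take $m=r=\lfloor(1-1/q)\kappa\rfloor$, $\Gamma_b=\{b\}$, $D=qr$ and $Q=Aq=q^3r$. Then $(m+1)\ln Q=(1-1/q+o(1))\ln n$, so (5.1) holds for large $n$. Since $a_{b-1}\le r$, the recursion (5.4) gives $a_b\ge a_{b-1}+1-1/q$. By Lemmas 5.1(a) and 5.2,

$$\operatorname{gap}(B_0)\ge(1-1/q)r/\beta_q.$$

The claim follows because $q$ is arbitrary and $\beta_q\to1$ as $q\to\infty$.

For the other two parts, let $p\ge1$ be an integer and take

$$r=Dp,\qquad|\Gamma_b|=\lceil b/D\rceil,\qquad m=\frac{Dp(p+1)}2,\qquad Q=Aqr=q^2D^2p.$$

Then $a_1=1$ and $a_b\ge1+(1-1/b)a_{b-1}$, so $a_b\ge(b+1)/2$ for $b\ge1$ by induction. Provided that $Q^{m+1}\le n$, Lemmas 5.1(b) and 5.2 give

$$\operatorname{som}(B_1)\le D,\qquad\operatorname{gap}(B_1)\ge\frac{Dp}{2(\beta_q+1/q)}.\tag{5.6}$$

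(b) Fix $q$, and take $D=1$ and $p=\lfloor2(1-1/q)\sqrt\kappa\rfloor$. Then $m=(2(1-1/q)^2+o(1))\kappa$ and $\ln Q=(\frac12+o(1))\ln\ln n$. Hence $Q^{m+1}\le n$ for large $n$. The body $B_1$ has the SOM property, and (5.6) proves the claim because $q$ is arbitrary.

(c) Assume that $n\ge16$ and $\kappa\ge4$. Take

$$q=2,\qquad D=\lfloor\min\{\Delta,\kappa/4\}\rfloor,\qquad p=\big\lfloor\sqrt{\kappa/(4D)}\big\rfloor\ge1.$$

Then $m\le Dp^2\le\kappa/4$ and $Q=4D^2p\le\kappa^2\le(\ln n)^2$. Consequently $(m+1)\ln Q\le(\kappa/2)\cdot2\ln\ln n=\ln n$. We have $\beta_2=9$, $p\ge\frac14\sqrt{\kappa/D}$ and $\Delta/8\le D\le\Delta$. Thus (5.6) gives

$$\operatorname{gap}(B_1)\ge\frac{\sqrt{D\kappa}}{76}\ge\frac{\sqrt{\Delta\kappa}}{215}.\qquad\square$$

Table 1 combines Theorem 5.3 with (3.1) and the upper bounds of Section 4.

**Table 1.** *Supremum of $\operatorname{sub}(B)$ over classes of symmetric bodies in $\mathbb R^n$. The same bounds hold for $\operatorname{gap}(B)$.*

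| Class | Lower bound | Upper bound | Reference |
|---|---|---|---|
| SOM property | $(1-o(1))\sqrt{\kappa(n)}$ | $(2+o(1))\sqrt{\kappa(n)}$ | Theorems 4.6, 5.3(b) |
| $\operatorname{som}(B)\le\Delta$, where $1\le\Delta\le\kappa(n)$ | $\Omega(\sqrt{\Delta\kappa(n)})$ | $O(\sqrt{\Delta\kappa(n)})$ | Theorems 4.7, 5.3(c) |
| all symmetric bodies | $(1-o(1))\kappa(n)$ | $(1+o(1))\kappa(n)$ | Theorems 4.5, 5.3(a) |

We end with the consequence for the approximation problem of [8].

**Corollary 5.4 (optimal submodular approximation of symmetric norms).** *Let $M(\rho)$ be the infimum of all $M$ with the following property: in every dimension $n$, each symmetric norm $h$ with $h(\mathbf e_{[n]})\le\rho\,h(\mathbf e_{[1]})$ satisfies $h\le N\le Mh$ for some submodular norm $N$. Then*

$$M(\rho)=(1+o(1))\frac{\ln\rho}{\ln\ln\rho}\qquad\text{as }\rho\to\infty.$$

*Proof.* The upper bound follows from Theorem 4.5, since the right-hand side of (4.4) increases with $\rho$. For the lower bound, take $n=\lfloor\rho\rfloor$ and $h=h_{B_0}$ from the proof of Theorem 5.3(a). If $N$ is submodular and $h\le N\le Mh$, then $F(U)=N(\mathbf x_U)$ is submodular and satisfies (5.5). Lemma 5.2 gives $M\ge(1-o(1))\kappa(n)$. □

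**Remark 5.5.** For bodies with the SOM property, the optimal bound in terms of $\rho$ alone has the order $\sqrt{\ln\rho}$ given by Theorem 4.6(a). To see this, take $D=1$, $q=2$ and $n=Q^{m+1}$ in (5.6), so that $B_1=C$ and $Q=4r$. Then $\mathbf e_{[1]}\in C$. The constraint of a transversal containing $m$ gives $2^{-m}\|\mathbf u\|_1\le9+Q/(2r)=11$ on $C$. Hence $\rho\le11\cdot2^{r(r+1)/2}$, while $\operatorname{gap}(C)\ge r/19$.

## REFERENCES

[1] A. Beck and N. Hallak. On the minimization over sparse symmetric sets: Projections, optimality conditions, and algorithms. *Mathematics of Operations Research*, 41(1):196–223, 2016.

[2] A. Beck and N. Hallak. Proximal mapping for symmetric penalty and sparsity. *SIAM Journal on Optimization*, 28(1):496–527, 2018.

[3] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC*, 2019.

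[4] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *Proceedings of the ACM Conference on Economics and Computation*, 2019. arXiv:1905.04438.

[5] H. Hudzik and L. Maligranda. Amemiya norm equals Orlicz norm in general. *Indagationes Mathematicae*, 11(4):573–585, 2000.

[6] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. In *Proceedings of STOC*, 2024. arXiv:2406.15180.

[7] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[8] K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. In *Proceedings of APPROX/RANDOM*, 2023. arXiv:2310.04548.

[9] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

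## Appendix A. Proof of the Geometric Mean Bound.

We prove Theorem 4.7 in the notation of Section 4. Write $D=\operatorname{som}(B)$, $\kappa=\kappa(n)$ and $\theta=(\ln n)^{1/5}$, so that $\ln n/\ln\theta=5\kappa$. All $o(\cdot)$ terms are uniform in $B$. There are three cases.

**Case 1: $D\le\sqrt{\ln n}$.** Apply Theorem 4.6(b) with $Q=\lceil\theta\rceil$. We have $QD\le2(\ln n)^{9/20}\sqrt D=o(\sqrt{D\kappa})$, so $\operatorname{sub}(B)\le(\sqrt{10}+o(1))\sqrt{D\kappa}$.

**Case 2: $D\ge\kappa$.** Theorem 4.5 gives $\operatorname{sub}(B)\le(1+o(1))\kappa\le(1+o(1))\sqrt{D\kappa}$.

**Case 3: $\sqrt{\ln n}<D<\kappa$.** Let $Q=2\sqrt{\kappa/D}>2$, and group the indices according to the size of $s_k$:

$$I_l=\{k\in[n]:Q^{-l-1}<s_k\le Q^{-l}\},\qquad l=0,1,\dots.$$

We have $s_1=1$ and $s_n\ge1/n$. By Lemma 4.1(c), the nonempty groups are therefore consecutive intervals $I_0,\dots,I_p$ with $p\le\log_2n$. Let $b_l=\max I_l$ and $\Phi_l=\varphi_{b_l}$. For $k\in I_l$ define

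$$z_k=\begin{cases}D/\Phi_l,&l\le1,\\ \min\{D/\Phi_l,\ \theta/\Phi_{l-2}\},&l\ge2.\end{cases}$$

Since $\Phi_l$ is nondecreasing in $l$, we have $\mathbf z\in\mathbb R^n_\downarrow$.

We first bound $E(\mathbf z)$. Let $k\in I_l$. If $z_k=D/\Phi_l$, then $s_k\le Qs_{b_l}$ gives $s_k[t-z_k]_+\le Q\chi_D(t)$. Otherwise $z_k=\theta/\Phi_{l-2}$, and $s_k\le s_{b_{l-2}}/Q$ gives $s_k[t-z_k]_+\le\chi_\theta(t)/Q$. Thus $\psi_{\mathbf z}\le Q\chi_D+\chi_\theta/Q$, and Lemma 4.4 yields

$$E(\mathbf z)\le QD+\frac{5\kappa}Q=\frac92\sqrt{D\kappa}.\tag{A.1}$$

Next we bound $\Lambda(\mathbf z)$. The group $I_l$ contributes at most $\Phi_lz_{b_l}$. This quantity is always at most $D$, and it is at most $\theta^2$ when $l\ge2$ and $\Phi_l\le\theta\Phi_{l-2}$. The ratios $\Phi_l/\Phi_{l-2}$, $2\le l\le p$, are all at least 1, and their product is at most $\rho^2\le n^2$. Hence at most $2\ln n/\ln\theta=10\kappa$ of them exceed $\theta$. It follows that

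$$\Lambda(\mathbf z)\le(2+10\kappa)D+\theta^2\log_2n=(10+o(1))D\kappa,\tag{A.2}$$

because $\theta^2\log_2n=O((\ln n)^{7/5})$ and $D\kappa>(\ln n)^{3/2}/\ln\ln n$.

By (A.1), (A.2) and Theorem 4.3, $\operatorname{sub}(B)\le(\frac92+\sqrt{20}+o(1))\sqrt{D\kappa}$. Since $\frac92+\sqrt{20}<9$, the bound $\operatorname{sub}(B)\le9\sqrt{D\kappa}$ holds in all three cases once $n$ is large enough. □
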